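\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stability Region and Sharp Frame-Length Bounds for Dynamic Birkhoff--von Neumann Decomposition with Finite Intra-Server Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All-to-all traffic in a GPU cluster crosses two tiers, one inside each server and one between servers. Wu, Chang, Lee and Chao proved that dynamic frame sizing (DFS) has finite mean frame length under admissible Poisson traffic, assuming that balancing inside a server takes no time. We remove this assumption and replace finiteness by a two-sided estimate.

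For $n$ servers with $m$ GPUs each, equal-size packets and any ratio $\beta$ of intra-server to inter-server bandwidth, we give an explicit lower bound $\Gamma$ on the completion time and a store-and-forward schedule of length $\Gamma+O(\log(\Gamma+2))$. This determines the stability region. For every Poisson rate matrix of load $1-\eps<1$, the long-run frame length of DFS is within $O(\sqrt{t^*D}+D)$ of $t^*$ in expectation. Here $t^*$ is the least $t\ge1$ at which the expected value of $\Gamma$ on $t$ slots of arrivals is at most $t$, and $D$ equals $1/\eps$ up to logarithmic factors in $n$ and $1/\eps$. No scheduler that holds the arrivals of a frame and clears them in the next has a smaller long-run mean frame length, beyond the same error. All implied constants depend only on $m$ and $\beta$. We deduce the leading constant of the frame length for fixed systems with several bottlenecks in heavy traffic, and for large systems of identical servers.
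\end{abstract}

\section{Introduction}

Mixture-of-experts training makes every GPU of a cluster exchange data with every other, in amounts that are uneven and change over time \cite{gshard}. The exchange uses a switch inside each server, of port bandwidth $B_1$, and a slower network joining the network interface cards (NICs), of port bandwidth $B_2$. A GPU with too much traffic can borrow the NICs of its neighbors. FAST \cite{fast} does so and pipelines the extra transfers with a Birkhoff--von Neumann (BvN) decomposition \cite{birkhoff,vonneumann} of the server-level traffic.

Wu, Chang, Lee and Chao \cite{wu} gave this idea a queueing-theoretic guarantee. They use dynamic frame sizing (DFS) \cite{chang}, in which each frame lasts as long as is needed to clear the arrivals of the previous one. Their main theorem states that the mean frame length is finite under Poisson arrivals if each of the $n$ servers sends and receives less than its $m$ NICs can carry. At load $1-\eps$, their proof yields a bound of order $\log n/(m\eps^2)+1/\eps$.

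The order $\log n/\eps^2$ is familiar from the fixed frames of Neely, Modiano and Cheng for a single crossbar \cite{neely,stz11}. These upper bounds depend on the traffic only through its largest load. For a single crossbar with uniform traffic, smaller queues have been obtained by serving packets before their batch is complete \cite{stz16,xu} or by passing leftovers to longer batches \cite{ameen}. Such policies give up the rule that a frame clears exactly the arrivals of its predecessor. We keep that rule and ask what it achieves.

Three matters remain open after \cite{wu}. First, balancing is not charged for, so in effect $B_1=\infty$. With finite $B_1$, outgoing relays, incoming relays and local traffic compete for the same ports. Second, there is no lower bound on the frame length, and no estimate that reflects the particular rate matrix. Third, let $W_{i,j}$ be the number of packets from server $i$ to server $j$. The proof in \cite{wu} charges server $i$ with $\lceil\sum_jW_{i,j}/m\rceil$ slots, whereas the decomposition constructed there uses $\sum_j\lceil W_{i,j}/m\rceil$. The difference is less than $n$, so stability is unaffected, but we show that it can make the frames linear in $n$.

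We address all three. Throughout, $\beta=B_1/B_2$, and constants implied by $O(\cdot)$ depend only on $m$ and $\beta$ unless stated otherwise. Our contributions, for equal-size packets, are the following.
\begin{enumerate}
\item For every $\beta>0$ we give an explicit lower bound $\Gamma(\X)$ on the time needed to deliver a traffic matrix $\X$, and a schedule that meets it up to an additive $O(\log(\Gamma(\X)+2))$. For $m\ge2$, the server-level formula of \cite{wu} equals $\Gamma$ on all inter-server traffic exactly when $\beta\ge m$.
\item For a Poisson rate matrix $\lambda$, DFS with this schedule is stable if $\Gamma(\lambda)<1$, and no scheduler is stable otherwise.
\item Our main result, Theorem~\ref{thm:main}, locates the long-run frame length at a fixed point $t^*$ of the mean of $\Gamma$, with an explicit error valid for every $n$ and every such $\lambda$. Up to this error, DFS is optimal among frame-based schedulers on each instance.
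\item We evaluate $t^*$ in two regimes. For example, take either traffic model of \cite{wu} with $\beta\ge m$ and load $\rho\in[1/2,1)$. As $n\to\infty$, uniformly in $\rho$, the long-run mean frame length is
\[
(1+o(1))\frac{\log n}{m(\rho-1-\log\rho)}.
\]
For fixed $\rho>1/m$, the decomposition of \cite{wu} gives frames of order at least $n$.
\end{enumerate}

The scheduling part builds on balanced edge colorings \cite{dewerra,nashwilliams} and recursive halving \cite{gabow}. The main step in the analysis is Lemma~\ref{lem:sub}, which shows that the expected excess of $\Gamma$ over its fluid value grows sublinearly at a definite rate. Its proof combines the smooth maximum used in Gaussian comparison arguments \cite{chatterjee} with Chen's identity for the Poisson law \cite{chen}. The use of exponential moments across frames comes from \cite{chang,wu}.

Section~\ref{sec:model} describes the fabric and derives $\Gamma$. Sections~\ref{sec:dec} and~\ref{sec:bal} give the decomposition and the balancing algorithm. Section~\ref{sec:dfs} proves the main theorem, Section~\ref{sec:eval} evaluates the frame length, and Section~\ref{sec:con} concludes.

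\section{System Model}
\label{sec:model}

The cluster has $n\ge2$ servers. Each has $m$ GPUs, and each GPU has its own NIC. An $mn\times mn$ crossbar joins the NICs and moves a packet in one slot. In each server, an $m\times m$ crossbar, the \emph{local switch}, joins the GPUs and moves a packet in time $1/\beta$. Every port sends at most one packet and receives at most one packet at a time. All switches work in parallel.

A GPU may store any number of packets and may forward a packet once it has received all of it. A packet is \emph{local} if its source and destination are in the same server, and \emph{remote} otherwise. As in \cite{wu}, local packets do not use NICs. Remote packets may take any route.

\subsection{Two-Tier Fabric with Finite Intra-Server Bandwidth}

A \emph{flow} $e$ is an ordered pair of distinct GPUs, and a traffic matrix is a nonnegative array $\X=(X_e)$. For a GPU $g$, let $r_g$ and $c_g$ be the remote traffic that it sends and receives, and let $u_g$ and $v_g$ be the local traffic that it sends and receives. For $t\ge0$ put
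\begin{align*}
\sigma^{\rm out}_g&=\beta t-u_g-(r_g-t)^+,\\
\sigma^{\rm in}_g&=\beta t-v_g-(c_g-t)^+ .
\end{align*}

\begin{definition}
$\Gamma(\X)$ is the least $t\ge0$ such that, for every GPU $g$ and every server $i$,
\begin{gather}
\sigma^{\rm out}_g\ge0,\qquad \sigma^{\rm in}_g\ge0,\label{eq:gpu}\\
\sum_{g\in i}\min\{t-r_g,\sigma^{\rm in}_g\}\ge0,\label{eq:out}\\
\sum_{g\in i}\min\{t-c_g,\sigma^{\rm out}_g\}\ge0.\label{eq:in}
\end{gather}
\end{definition}

\begin{proposition}\label{prop:lb}
Every schedule that delivers an integer matrix $\X$ takes time at least $\Gamma(\X)$.
\end{proposition}

\bproof
Suppose it takes time $t$. At most $t$ packets leave $g$ through its NIC, so at least $u_g+(r_g-t)^+$ leave through the local switch. Hence $\sigma^{\rm out}_g\ge0$, and likewise $\sigma^{\rm in}_g\ge0$.

Among the remote packets originating in server $i$, let $Y_g$ be the number whose first NIC transmission is made by $g$. Then $\sum_{g\in i}(Y_g-r_g)=0$ and $Y_g\le t$. At least $Y_g-r_g$ of them enter $g$ from the local switch. The same port also carries $v_g$ local packets and at least $(c_g-t)^+$ packets originating in other servers. Thus $Y_g-r_g\le\min\{t-r_g,\sigma^{\rm in}_g\}$, and summing gives \eqref{eq:out}. Considering last NIC receptions gives \eqref{eq:in}.
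\eproof

These conditions are linear inequalities in disguise. The condition $\sigma^{\rm out}_g\ge0$ says that $u_g\le\beta t$ and $u_g+r_g\le(1+\beta)t$. Condition \eqref{eq:out} says that, for every partition of server $i$ into possibly empty sets $S_1,S_2,S_3$,
\begin{multline}\label{eq:facet}
\sum_{g\in S_1}r_g+\sum_{g\in S_2}v_g+\sum_{g\in S_3}(v_g+c_g)\\
\le\big(|S_1|+\beta|S_2|+(1+\beta)|S_3|\big)t .
\end{multline}
No flow is counted twice on the left. The other conditions are symmetric. Each server therefore contributes $K=4m+2\cdot3^m$ \emph{constraints}, and
\begin{equation}\label{eq:max}
\Gamma(\X)=\max_k\ell_k(\X),\qquad
\ell_k(\X)=\frac1{b_k}\sum_{e\in\mathcal E_k}X_e .
\end{equation}
Each flow lies in at most $2K$ of the sets $\mathcal E_k$, and
\[
b\triangleq\min\{1,\beta\}\le b_k\le\bar b\triangleq(1+\beta)m .
\]
In particular, $\Gamma$ is monotone, convex and positively homogeneous.

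\subsection{When Server-Level Aggregation Is Exact}

Let $W$ be the largest amount of remote traffic sent or received by one server. Taking $S_1$ to be a whole server shows that $\Gamma\ge W/m$, which is the bound of \cite{wu}.

\begin{proposition}\label{prop:thr}
If $\beta\ge m$ and $\X$ has no local traffic, then $\Gamma(\X)=W/m$. If $m\ge2$ and $\beta<m$, this fails for some such $\X$.
\end{proposition}

\bproof
Let $\beta\ge m$ and $t=W/m$. Since $r_g,c_g\le mt$, both $\sigma^{\rm out}_g$ and $\sigma^{\rm in}_g$ are at least $t$. So \eqref{eq:gpu} holds, and \eqref{eq:out} and \eqref{eq:in} reduce to $\sum_{g\in i}r_g\le mt$ and $\sum_{g\in i}c_g\le mt$.

For the converse, let the first GPU of each server send $W$ packets to the second GPU of the cyclically next server. In \eqref{eq:facet}, put the second GPU in $S_3$ and the others in $S_1$. This gives $\Gamma\ge2W/(m+\beta)>W/m$.
\eproof

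\section{Two-Tier Birkhoff--von Neumann Decomposition}
\label{sec:dec}

If the two tiers are used in turn, their completion times add. We use them simultaneously, which requires each to supply the other at a steady pace.

\subsection{Preliminaries}

The integer form of the BvN decomposition is K\H{o}nig's theorem: the edges of a bipartite multigraph of maximum degree at most $t$ can be partitioned into $t$ matchings. We need an evenly paced version. It follows by applying a standard rounding argument \cite{dewerra,nashwilliams} recursively.

\begin{lemma}\label{lem:smooth}
Let a bipartite multigraph have maximum degree at most an integer $t\ge1$, and let the edges at each vertex be partitioned into classes. The edges can be partitioned into matchings $P_1,\dots,P_t$ so that, for every class $\mathcal C$ and $s=0,\dots,t$,
\[
\Big|\,|\mathcal C\cap(P_1\cup\dots\cup P_s)|-\frac st|\mathcal C|\,\Big|\le\lceil\log_2t\rceil .
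\]
\end{lemma}

\bproof
The case $t=1$ is clear. Otherwise put $t_1=\lfloor t/2\rfloor$ and $p=t_1/t$. Form a network whose layers are a source, the left vertices, their classes, the classes of the right vertices, the right vertices, and a sink. Each edge is an arc between its two classes. Send $p$ units of flow through each edge. By flow integrality, there is an integer flow whose value on every arc is the floor or the ceiling of this one.

The edges carrying the integer flow have maximum degree at most $t_1$, and the remaining edges have maximum degree at most $t-t_1$. The first part contains $p|\mathcal C|$ edges of $\mathcal C$, up to an error less than one. Decompose both parts by induction and concatenate the lists. Linear interpolation of the class count at $0,t_1,t$ is within one of $s|\mathcal C|/t$. By induction, the count itself is within $\lceil\log_2t\rceil-1$ of that interpolation.
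\eproof

\subsection{The Two-Tier Decomposition Theorem}

A \emph{routing} assigns to each remote packet a sending NIC in its source server and a receiving NIC in its destination server. The packet makes an \emph{outbound} local hop if its sending NIC does not belong to its source. It makes an \emph{inbound} local hop if its receiving NIC does not belong to its destination. Local packets go directly. In a \emph{$(t,q)$-routing}, each NIC carries at most $t$ packets in each direction, and each port of a local switch carries at most $q$ in each direction.

\begin{theorem}\label{thm:dec}
Let $t,q$ be positive integers with $q\ge\beta t$, and put $d=\lceil\log_2t\rceil+\lceil\log_2q\rceil+2$. The packets of any $(t,q)$-routing can be delivered in time $(q+2(m-1)d)/\beta$.
\end{theorem}

\bproof
An outbound class consists of the packets making the same outbound hop $g\to g'$. Inbound classes are defined likewise.

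\step{Step 1: Decompose each tier.}
The packets of an outbound class share a sending NIC, and those of an inbound class share a receiving NIC. Apply Lemma~\ref{lem:smooth} with these classes to the global crossbar, obtaining $t$ matchings. Apply it with the same classes to each local switch, obtaining $q$ matchings. In both cases, the remaining edges at a vertex form one more class.

\step{Step 2: Run the tiers together.}
Let $H=q/\beta\ge t$. Start the $s$th global matching at time $(s-1)H/t$ and the $s$th local matchings at time $(s-1)H/q$. Consider a switch with $j\in\{t,q\}$ matchings. By time $x\in[0,H]$, at least $jx/H-1$ of them have finished and at most $jx/H+1$ have begun. A class $\mathcal C$ has $|\mathcal C|\le j$. Hence its numbers of finished and of begun transmissions in this switch are both within $1+\lceil\log_2j\rceil$ of $|\mathcal C|x/H$. It follows that when the $a$th transmission of a class begins in one tier, at least $a-d$ have finished in the other.

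\step{Step 3: Shift the packets within each class.}
Number the packets of a class in the order in which they cross the global crossbar. Their local hops are parallel edges, so we may reassign them freely. In an outbound class, move the first $d$ packets before time $0$, and let the $a$th local transmission carry packet $a+d$. In an inbound class, let the $a$th local transmission carry packet $a-d$, and move the last $d$ packets after time $H$. Indices out of range are ignored. By Step~2, each hop of a packet ends before its next hop begins.

\step{Step 4: Add the times.}
Before time $0$, and again after time $H$, at most $d$ packets move between each ordered pair of GPUs in a server. Cyclic shifts do this in time $(m-1)d/\beta$.
\eproof

\subsection{The Case of a Fast Local Switch}

If $\beta\ge m$ and there is no local traffic, one server-level decomposition gives a schedule of $\lceil W/m\rceil+2$ slots. Partition the server-level multigraph into $W$ matchings and group them $m$ at a time. In a group, each server sends and receives at most $m$ packets. Give them distinct NICs, so that every GPU with packets in the group uses its own NIC for one of them, in each direction.

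Group $s$ makes its three hops in slots $s$, $s+1$ and $s+2$. In any slot, a local port carries at most $(m-1)+1$ packets in each direction. By K\H{o}nig's theorem this takes time at most $m/\beta\le1$. The frame recursion analyzed in \cite{wu} is thus realized up to two slots.

\section{Balancing the Traffic under Port Limits}
\label{sec:bal}

\subsection{The Objective}

Given an integer matrix $\X\ne0$, put $t=\lceil\Gamma(\X)\rceil$ and $q=\lceil\beta t\rceil$. We seek a $(t,q)$-routing. As in \cite{wu}, one phase treats senders and another treats receivers. However, we balance a whole server at once and move only the traffic in excess of $t$.

\subsection{The Algorithm}

Define the integers
\begin{align*}
y_g&=\min\{t-r_g,\ q-v_g-(c_g-t)^+\},\\
z_g&=\min\{t-c_g,\ q-u_g-(r_g-t)^+\}.
\end{align*}
Initially each remote packet uses the NICs of its own source and destination.

\emph{Phase I.} From each GPU $g$, take $(r_g-t)^+$ outgoing remote packets. Give them new sending NICs in the same server, assigning at most $y_{g'}^+$ in total to each $g'$.

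\emph{Phase II.} For each GPU $g$, take $(c_g-t)^+$ incoming remote packets. Give them new receiving NICs in the same server, assigning at most $z_{g'}^+$ in total to each $g'$.

\begin{theorem}\label{thm:bal}
Both phases can be completed, and they produce a $(t,q)$-routing. Consequently, there is $C_0=C_0(m,\beta)\ge1$ such that every integer matrix $\X$ can be delivered within a positive integer number of slots $T(\X)$ satisfying
\begin{equation}\label{eq:clear}
T(\X)\le\Gamma(\X)+C_0\log(\Gamma(\X)+2).
\end{equation}
\end{theorem}

\bproof
By \eqref{eq:max}, conditions \eqref{eq:gpu}--\eqref{eq:in} hold at $t$. By \eqref{eq:gpu}, the second term in $y_g$ is nonnegative, so $y_g=y_g^+-(r_g-t)^+$. By \eqref{eq:out}, $\sum_{g\in i}y_g\ge0$. Hence Phase~I has enough room.

Afterwards each NIC sends at most $t$ packets. The local switch delivers to $g$ at most $v_g+(c_g-t)^++y_g^+\le q$ packets, counting those created by Phase~II. The remaining claims about the routing are symmetric. Now apply Theorem~\ref{thm:dec}, use $q/\beta\le\Gamma+1+1/\beta$, and round up. For $\X=0$ take $T(\X)=1$.
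\eproof

\section{Dynamic Two-Tier Birkhoff--von Neumann Decomposition}
\label{sec:dfs}

\subsection{Frame-Based Schedulers}

The system starts empty. A \emph{frame-based scheduler} divides time into frames of $T_1,T_2,\ldots\ge1$ whole slots. Packets that arrive during a frame are not moved in that frame, and they are all delivered in the next. The scheduler may know the rates, randomize, use any routes and choose the frame boundaries adaptively. It may not see future arrivals.

By \emph{DFS} we mean the frame-based scheduler with $T_1=1$ and $T_{f+1}=T(\X_f)$. Here $\X_f$ is the matrix of arrivals in frame $f$, and it is delivered as in Theorem~\ref{thm:bal}. DFS does not use the rates.

\subsection{The Mean Clearance Time}

We make the traffic assumption of \cite{wu}.
\begin{description}
\item[(A1)] The number of arrivals of flow $e$ in a slot is Poisson with mean $\lambda_e$, independently over flows and slots.
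\end{description}

Assume $\lambda\ne0$. The load of constraint $k$ is $\rho_k=\ell_k(\lambda)$, and the load of the system is $\rho=\Gamma(\lambda)=1-\eps$. Constraints of zero load see no arrivals, and we discard them. Let $N$ be the number that remain, so that $4\le N\le Kn$, and let $\rho_0>0$ be their smallest load.

For real $t>0$, let $\A(t)$ have independent Poisson entries with means $t\lambda_e$. When $\rho<1$, define
\[
h(t)=\E\,\Gamma(\A(t)),\qquad t^*=\min\{t\ge1:h(t)\le t\}.
\]

\begin{lemma}\label{lem:basic}
The function $h$ is continuous and nondecreasing, and $h(t)/t$ is nonincreasing. For $|\eta|\le b$,
\begin{equation}\label{eq:mgf}
\log\E\,e^{\eta\Gamma(\A(t))}\le(\eta+\eta^2/b)\,h(t).
\end{equation}
Moreover, $t^*\le4\log N/(b\eps^2)$.
\end{lemma}

\bproof
Realize $\A(\cdot)$ as a Poisson process. Continuity and monotonicity are then immediate. For $s\le t$ we have $\E[\A(s)\mid\A(t)]=(s/t)\A(t)$, so Jensen's inequality gives $h(s)\ge(s/t)h(t)$.

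We use the following inequality \cite[Theorem~6.12]{blm}. Let $Z\ge0$ be a function of finitely many independent variables, and let $Z_j$ be a function of all but the $j$th. If $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$, then $\log\E e^{xZ}\le(e^x-1)\E Z$ for all real $x$.

Replace each entry of $\A(t)$ by a sum of $\nu$ independent Bernoulli variables of mean $t\lambda_e/\nu$. Let $Z=b\Gamma$, and obtain $Z_j$ by setting the $j$th variable to zero. Then $Z-Z_j$ is at most $b$ times the contribution of that variable to a fixed maximizing $\ell_k$, so both hypotheses hold. As $\nu\to\infty$, the laws and the means converge. Fatou's lemma and $e^x-1\le x+x^2$ for $|x|\le1$ give \eqref{eq:mgf}.

The same bound holds for a single $\ell_k$, with $\rho_kt$ in place of $h(t)$. For $\eta=b\eps/2$, Jensen's inequality therefore gives
\[
h(t)\le\frac1\eta\log\sum_k\E e^{\eta\ell_k(\A(t))}
\le\frac{2\log N}{b\eps}+\Big(1-\frac\eps2\Big)t .
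\]
The bound on $t^*$ follows.
\eproof

\subsection{Stability and Frame-Length Analysis}

For $\rho<1$ define
\begin{gather*}
\theta=\min\Big\{\log N,\ \bar b\log\frac{4\log N}{\rho_0}\Big\},\\
L=1+\log\frac{\log N}{\eps},\qquad D=\frac{\theta L}{\eps}.
\end{gather*}
All three are at least one. If the nonzero loads are bounded below, $D$ depends on the size of the cluster only through $\log\log N$.

\begin{theorem}\label{thm:main}
For all $m\ge1$ and $\beta>0$ there is a constant $C_1$ such that the following hold under (A1), for every $n\ge2$ and every $\lambda\ne0$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then DFS satisfies
\[
\sup_f\E(T_f-t^*)^+\le C_1\big(\sqrt{t^*D}+D\big).
\]
\item[(ii)] If $\rho<1$, then every frame-based scheduler satisfies
\[
\limsup_{f\to\infty}\E(t^*-T_f)^+\le C_1\big(\sqrt{t^*D}+D\big).
\]
\item[(iii)] If $\rho\ge1$, then the expected backlog tends to infinity under every scheduler, frame-based or not.
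\end{enumerate}
\end{theorem}

Thus, whenever $D=o(t^*)$, the long-run frame length of DFS concentrates at $t^*$, and its mean is optimal among frame-based schedulers up to a factor $1+o(1)$.

The monotonicity of $h(t)/t$ says that frames drift towards $t^*$, but not how strongly. The next lemma supplies the rate. It plays the role that Brownian scaling would play for Gaussian arrivals.

\begin{lemma}\label{lem:sub}
Let $\rho<1$, $\alpha=b/(6\theta)$ and $G=1+1/b+\log(2K)$. For $t^*/2\le s\le t$,
\[
h(t)-\rho t\le(t/s)^{1-\alpha}\big(h(s)-\rho s+G\big).
\]
\end{lemma}

\bproof
Define
\[
F(\X)=\frac1\theta\log\sum_ke^{\theta\ell_k(\X)},\qquad
\pi_k(\X)=e^{\theta(\ell_k(\X)-F(\X))},
\]
and put $\phi(t)=\E F(\A(t))\ge h(t)$. Let $\one_e$ be the matrix with a single packet in flow $e$, and let $a_{k,e}=\ell_k(\one_e)\in[0,1/b]$. The $\pi_k$ sum to one, and $\partial_eF=\sum_k\pi_ka_{k,e}$.

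\step{Step 1: The effect of one packet.}
Fix $\X$ and $e$, and put $\psi(z)=F(\X+z\one_e)$. Then $\psi''/\theta$ and $\psi'''/\theta^2$ are the variance and the third central moment of $a_{k,e}$ under $\pi(\X+z\one_e)$. Hence $|\psi'''|\le(\theta/b)\psi''$.

With $\delta=b/(2\theta)\le1/2$, this gives $\psi''(z)\le2\psi''(z+\delta)$. So at least a third of $\int_0^1\psi''$ comes from $[\delta,1]$, and
\begin{align*}
\psi'(1)-\big(\psi(1)-\psi(0)\big)&=\int_0^1z\psi''(z)\,dz\\
&\ge\frac\delta3\big(\psi'(1)-\psi'(0)\big).
\end{align*}
Since $\delta/3=\alpha$, we obtain
\begin{multline}\label{eq:one}
F(\X+\one_e)-F(\X)\\
\le(1-\alpha)\,\partial_eF(\X+\one_e)+\alpha\,\partial_eF(\X).
\end{multline}

\step{Step 2: A differential inequality.}
Write $\A=\A(t)$. Differentiating the Poisson probabilities gives
\[
\phi'(t)=\sum_e\lambda_e\E[F(\A+\one_e)-F(\A)].
\]
Chen's identity states that $t\lambda_e\E\Phi(\A+\one_e)=\E[A_e\Phi(\A)]$ for bounded $\Phi$. Therefore
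\begin{equation}\label{eq:chen}
t\sum_e\lambda_e\E\,\partial_eF(\A+\one_e)
=\E\sum_k\pi_k(\A)\ell_k(\A)\le h(t).
\end{equation}
At every point we also have
\begin{equation}\label{eq:loads}
\rho_0\le\sum_e\lambda_e\partial_eF=\sum_k\pi_k\rho_k\le\rho .
\end{equation}
By \eqref{eq:one}--\eqref{eq:loads}, $t\phi'(t)\le(1-\alpha)\phi(t)+\alpha\rho t$. Equivalently, $(\phi(t)-\rho t)/t^{1-\alpha}$ is nonincreasing. It remains to prove that $\phi(s)\le h(s)+G$.

\step{Step 3: The smoothing error.}
Now write $\A=\A(s)$ and $\pi_{\max}=\max_k\pi_k(\A)$. Then
\[
F(\A)-\Gamma(\A)=\theta^{-1}\log(1/\pi_{\max})\le\theta^{-1}\log N .
\]
If $\theta=\log N$ we are done. Otherwise $e^{\theta/\bar b}=4\log N/\rho_0$.

Let $\mathcal B$ be the event $\pi_{\max}\le e^{-\theta/b}/(2K)$. Adding a packet to flow $e$ changes at most $2K$ terms of $\sum_ke^{\theta\ell_k}$, each by a factor between $e^{\theta/\bar b}$ and $e^{\theta/b}$. On $\mathcal B$ the sum therefore at most doubles, and
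\[
\partial_eF(\A+\one_e)\ge\tfrac12e^{\theta/\bar b}\,\partial_eF(\A).
\]
By \eqref{eq:chen} and \eqref{eq:loads},
\[
h(s)\ge\tfrac12s\,e^{\theta/\bar b}\rho_0\,\Pp(\mathcal B)=2s\,\Pp(\mathcal B)\log N .
\]
On the other hand, $h(s)\le\max\{s,t^*\}\le2s$ by Lemma~\ref{lem:basic}. Hence $\Pp(\mathcal B)\le1/\log N$, and $\mathcal B$ contributes at most one to $\phi(s)-h(s)$. Outside $\mathcal B$ we have $F-\Gamma\le1/b+\log(2K)$. Adding the two bounds gives $G$.
\eproof

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
In Steps 1--4 we assume $\rho<1$.

\step{Step 1: Choice of parameters.}
For a constant $C\ge1$ to be fixed, put
\begin{gather*}
\kappa=\alpha\eps,\qquad\Delta=C\big(\sqrt{t^*D}+D\big),\qquad t_\pm=t^*\pm2\Delta,\\
\gamma=\frac{\kappa\Delta}{2t_+}\le\frac1{24},\qquad\eta=\frac{b\gamma}8 .
\end{gather*}
We have $\kappa\Delta\ge C\kappa D=CbL/6$. Both $t^*$ and $D$ are $O(e^{2L})$, so $\log(t_++2)\le2L+\log C+O(1)$. We can therefore fix $C=C(m,\beta)$ such that
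\begin{equation}\label{eq:C}
\kappa\Delta\ge4G,\qquad\kappa\Delta\ge8C_0\log(t_++2).
\end{equation}
Since $\Delta^2\ge t^*D$ and $\Delta^2\ge\Delta D$, we have $Dt_+\le3\Delta^2$. Hence $1/\eta=16t_+/(b\kappa\Delta)=O(\Delta/L)$. As $\log\Delta=O(L)$, this gives
\begin{equation}\label{eq:eta}
\eta^{-1}\log(3/\eta^2)=O(\Delta).
\end{equation}

\step{Step 2: Drift on the two sides of $t^*$.}
Apply Lemma~\ref{lem:sub} with $s=t^*+\Delta$ and $t=t_+\le2s$. Using $h(s)\le s$ and $(1-x)^\alpha\le1-\alpha x$, we get
\begin{align}
h(t_+)&\le\rho t_++\eps t_+(s/t_+)^\alpha+2G\nonumber\\
&\le t_+-\kappa\Delta+2G\le(1-\gamma)t_+ .\label{eq:down}
\end{align}

Suppose next that $t^*>4\Delta$. Then $t_->t^*/2>1$, and $h(t^*)=t^*$ by continuity. Apply Lemma~\ref{lem:sub} with $s=t_-$ and $t=t^*$. Since $(t^*/t_-)^\alpha\ge1+2\alpha\Delta/t^*$, we get
\begin{align}
h(t_-)&\ge\rho t_-+\eps t_-(t^*/t_-)^\alpha-G\nonumber\\
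&\ge t_-+\kappa\Delta-G\ge(1+\gamma)t_- .\label{eq:up}
\end{align}

\step{Step 3: The upper bound.}
We have $\log(\Gamma+2)\le\log(t_++2)+\Gamma/t_+$. By \eqref{eq:clear} and \eqref{eq:C}, DFS therefore satisfies
\[
T_{f+1}\le(1+\gamma/4)\Gamma(\X_f)+\gamma t_+/4 ,
\]
and $\gamma t_+/4\ge1$. Given $T_f$, the matrix $\X_f$ has the law of $\A(T_f)$. Put $Z=\max\{T_f,t_+\}$. Lemma~\ref{lem:basic} and \eqref{eq:down} give $h(T_f)\le(1-\gamma)Z$.

Apply \eqref{eq:mgf} at $\eta(1+\gamma/4)$ and use $(1+\gamma/4)^2(1-\gamma)\le1-\gamma/2$. We obtain
\begin{align*}
\E[e^{\eta T_{f+1}}\mid T_f]
&\le\exp\big(\eta(1-\gamma/2)Z+\eta\gamma t_+/4\big)\\
&\le e^{\eta(Z-1)}\le e^{-\eta}\big(e^{\eta T_f}+e^{\eta t_+}\big).
\end{align*}
Since $T_1=1$ and $e^{-\eta}(1+1/\eta)\le1/\eta$, induction gives $\E e^{\eta(T_f-t_+)}\le1/\eta$ for all $f$. By Jensen's inequality and \eqref{eq:eta},
\[
\E(T_f-t_+)^+\le\eta^{-1}\log(1+1/\eta)=O(\Delta).
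\]
This proves (i).

\step{Step 4: The lower bound.}
If $t^*\le4\Delta$ there is nothing to prove, so we may use \eqref{eq:up}. Take any frame-based scheduler. Put $R_1=1$ and $R_{f+1}=\max\{1,\lceil\Gamma(\X'_f)\rceil\}$, where $\X'_f$ consists of the arrivals in the first $R_f$ slots of frame $f$. By Proposition~\ref{prop:lb} and induction, $R_f\le T_f$, and $R_f$ is known when frame $f$ starts. That start is a stopping time. So, given $R_f$, the matrix $\X'_f$ has the law of $\A(R_f)$.

Put $Z=\min\{R_f,t_-\}\ge1$. Lemma~\ref{lem:basic} and \eqref{eq:up} give $h(R_f)\ge(1+\gamma)Z$. Applying \eqref{eq:mgf} at $-\eta$,
\begin{align*}
\E[e^{-\eta R_{f+1}}\mid R_f]&\le e^{-\eta(1-\gamma/8)(1+\gamma)Z}\\
&\le e^{-\eta\gamma/2}\big(e^{-\eta R_f}+e^{-\eta t_-}\big).
\end{align*}
Hence $\limsup_f\E e^{\eta(t_--R_f)}\le2/(\eta\gamma)\le2/\eta^2$. Jensen's inequality and \eqref{eq:eta} give $\limsup_f\E(t_--R_f)^+=O(\Delta)$. As $T_f\ge R_f$, this proves (ii).

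\step{Step 5: Overload.}
Let $\rho_k\ge1$. By Proposition~\ref{prop:lb}, at most $b_kt$ packets of the flows in $\mathcal E_k$ are delivered by time $t$. The backlog is thus at least $(Y-b_kt)^+$, where $Y$ is Poisson with mean at least $b_kt$. Its expectation tends to infinity by the central limit theorem. This proves (iii).
\eproof

A collective operation creates packets in many flows at once. The proof also covers such correlated arrivals.

\begin{corollary}\label{cor:batch}
Let calls of finitely many types arrive as independent Poisson streams. Suppose a call of type $e$ brings an integer matrix $\mathbf M_e$ with $\Gamma(\mathbf M_e)\le B$. Let $\lambda\ne0$ be the mean traffic per slot and $\A(t)$ the traffic in time $t$. Then Theorem~\ref{thm:main} holds with $\theta=\log N$ and $C_1=C_1(m,\beta,B)$.
\end{corollary}

\bproof
Use the numbers of calls of each type as the independent Poisson coordinates. Put $a_{k,e}=\ell_k(\mathbf M_e)$ and replace $b$ by $\min\{b,1/B\}$. The proofs of (i) and (ii) use only $0\le a_{k,e}\le1/b$, except for the case $\theta<\log N$ in Step~3 of Lemma~\ref{lem:sub}, which no longer occurs. In (iii), $Y$ is compound Poisson and the central limit theorem still applies.
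\eproof

\section{Evaluation of the Frame Length}
\label{sec:eval}

We evaluate $t^*$ analytically under (A1).

\subsection{A Fixed System in Heavy Traffic}

Fix $n$ and a matrix $\lambda^\circ$ with $\Gamma(\lambda^\circ)=1$, and let $\lambda=(1-\eps)\lambda^\circ$. In this subsection, constants may also depend on $n$ and $\lambda^\circ$. Call $k$ \emph{tight} if $\ell_k(\lambda^\circ)=1$. Let $\xi$ have independent centered Gaussian entries with variances $\lambda^\circ_e$, and put
\[
\omega=\E\max_{k\ {\rm tight}}\ell_k(\xi).
\]
Then $\omega>0$ unless all tight constraints coincide on the flows of positive rate.

\begin{corollary}\label{cor:ht}
As $\eps\to0$, we have $\eps^2t^*\to\omega^2$, and DFS satisfies
\[
\limsup_{f\to\infty}\E\,|\eps^2T_f-\omega^2|\longrightarrow0 .
\]
If $\omega=0$, then $\sup_f\E T_f=O(\eps^{-1}\log(2/\eps))$.
\end{corollary}

\bproof
Let $h^\circ$ be the function $h$ for the rates $\lambda^\circ$, so that $h(t)=h^\circ(\rho t)$. The centered arrivals in time $s$, divided by $\sqrt s$, converge in law to $\xi$ and are bounded in $L^2$. Constraints that are not tight fall behind linearly in $s$. Hence $h^\circ(s)=s+(\omega+o(1))\sqrt s$.

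For fixed $x>0$ and $t=x/\eps^2$, it follows that $\eps(h(t)-t)\to\omega\sqrt x-x$. Since $h(t)/t$ is nonincreasing, $\eps^2t^*\to\omega^2$. Also $D=O(\eps^{-1}\log(2/\eps))$, so Theorem~\ref{thm:main} gives the limit for DFS.

If $\omega=0$, fix a tight $k^*$. For $k$ not tight, $Y=(\ell_k-\ell_{k^*})(\A(t))$ has negative mean and $\E Y^+\le\operatorname{Var}(Y)/(4|\E Y|)=O(1)$. So $h(t)\le\rho t+O(1)$ and $t^*=O(1/\eps)$. Apply Theorem~\ref{thm:main}(i).
\eproof

For example, let $\beta\ge m$ and let two servers exchange remote traffic at equal rates, with no other traffic. By Proposition~\ref{prop:thr}, $\omega$ is the mean maximum of two independent Gaussians of variance $1/m$. The frames concentrate at $1/(\pi m\eps^2)$. If the traffic goes in one direction only, their mean is $O(\eps^{-1}\log(2/\eps))$.

\subsection{Systems with Many Bottlenecks}

Put $I(x)=x-1-\log x$, $J_k=b_kI(\rho_k)$ and $J=\min_kJ_k$. Define $t_0$ by
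\[
\sum_ke^{-t_0J_k}=1 .
\]

\begin{corollary}\label{cor:many}
Fix $m$ and $\beta$. Consider a sequence of systems with $\rho\in[1/2,1)$, $\rho_0$ bounded away from zero, and $t_0J\to\infty$. Then $t^*/t_0\to1$, $D=o(t_0)$, and DFS satisfies
\[
\limsup_{f\to\infty}\E\,|T_f/t_0-1|\longrightarrow0 .
\]
\end{corollary}

\bproof
Since $J\le\bar bI(\rho)\le\bar b\eps^2$, we have $\eps^2t_0\to\infty$. The $J_k$ are bounded, so $(\log N)/t_0$ is bounded. Hence $D$ is at most a constant times $\sqrt{t_0}\log^2t_0$, which is $o(t_0)$. By Theorem~\ref{thm:main}, it suffices to show $t^*/t_0\to1$.

Fix $\delta\in(0,1/10)$ and put $H_k(x)=b_kxI(\rho_k/x)$. Then $H_k(1)=J_k$ and $H_k'(x)=b_k\log(x/\rho_k)$. For $|x-1|\le2\delta\eps$ we have $|H_k'(x)|\le2b_k\log(1/\rho_k)$. The elementary inequality $I(y)\ge\frac12(1-y)\log(1/y)$ on $(0,1)$ then gives
\begin{equation}\label{eq:H}
|H_k(x)-J_k|\le8\delta J_k\qquad(|x-1|\le2\delta\eps).
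\end{equation}
Below, $Y_k=\ell_k(\A(t))$.

First let $t=t_0/(1-8\delta)$ and $x=1-\delta\eps$. Use $y^+\le e^{\vartheta y}/\vartheta$ with $\vartheta=b_k\log(x/\rho_k)\ge b\eps/2$. The Poisson moment generating function and \eqref{eq:H} give
\[
\E(Y_k-xt)^+\le\frac{2}{b\eps}e^{-tH_k(x)}\le\frac2{b\eps}e^{-t_0J_k}.
\]
Thus $h(t)\le(1-\delta\eps)t+2/(b\eps)$. This is eventually at most $t$, and then $t^*\le t$.

Next let $t=t_0(1-\delta)/(1+8\delta)$ and $s=(1+\delta\eps)t$. If $j=b_kxt$ is a positive integer, Stirling's bound gives $\Pp(Y_k=xt)\ge e^{-tH_k(x)}/(e\sqrt j)$. Eventually the interval $(s,(1+2\delta\eps)t]$ contains at least $\sqrt t$ possible values of each $Y_k$. By \eqref{eq:H},
\[
\sum_k\Pp(Y_k>s)\ge\frac{\sum_ke^{-(1-\delta)t_0J_k}}{e\sqrt{2\bar b}}
\ge\frac{e^{\delta t_0J}}{e\sqrt{2\bar b}}\longrightarrow\infty .
\]
Finner's inequality \cite{finner} states that if events are determined by independent variables, each involved in at most $r$ of the events, then the probability of their intersection is at most the product of their probabilities raised to the power $1/r$. With $r=2K$ it gives $\Pp(\Gamma(\A(t))\le s)\to0$.

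For a constraint $k$ of load $\rho$, we have $\|s-Y_k\|_2\le2\eps t+\sqrt{t/b}=O(\eps t)$. By the Cauchy--Schwarz inequality, $\E(s-\Gamma(\A(t)))^+=o(\eps t)$. So eventually $h(t)\ge s-o(\eps t)>t$, and then $t^*>t$. Finally let $\delta\to0$.
\eproof

\subsection{Uniform and Hotspot Traffic}

Suppose all servers have the same list of GPU rates $(r_g,c_g,u_g,v_g)$. The sum defining $t_0$ then lies between $ne^{-t_0J}$ and $Kne^{-t_0J}$, so $t_0J=\log n+O(1)$.

The two models simulated in \cite{wu} are of this kind. There is no local traffic, and each server sends at total rate $\mu$, split equally among the other servers. Assume $\beta\ge1$. Every constraint of type \eqref{eq:facet} then has $b_k\ge m$ and, in both models, total rate at most $\mu$. Note that $J_k$ increases with $b_k$ and decreases with the total rate.

\noindent{\bf Model U.} All remote flows have the same rate. Then $\rho=\mu/m$ and
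\[
J=\min\big\{mI(\rho),\ (1+\beta)I(\rho/(1+\beta))\big\}.
\]

\noindent{\bf Model NU.} Only the first GPU of each server sends and receives. With $m'=\min\{m,1+\beta\}$, we have $\rho=\mu/m'$ and $J=m'I(\rho)$.

In both models, Corollary~\ref{cor:many} gives long-run frames of length $(1+o(1))(\log n)/J$ as $n\to\infty$, uniformly in $\rho\in[1/2,1)$. For $\beta\ge m$, both have $J=mI(\rho)$, which is the formula in the introduction.

\subsection{Comparison with Blockwise Decomposition}

In the decomposition of \cite{wu}, a server sends to only one other server in each slot. A frame that runs this decomposition is therefore at least as long as the number of destination servers of any one server.

\begin{proposition}\label{prop:block}
Fix $\mu\in(1,m)$ and consider Model U or NU. There is $x_0>0$ such that frames sized to run the decomposition of \cite{wu} satisfy $\liminf_f\E T_f\ge(x_0-o(1))n$ as $n\to\infty$, even if balancing takes no time.
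\end{proposition}

\bproof
Choose $x_0\in(0,1/2]$ with $1-e^{-\mu x}\ge x$ on $[0,x_0]$, and put $t_n=\lfloor x_0(n-1)\rfloor$. In $t$ slots, $1\le t\le t_n$, the number of destinations of a server stochastically dominates a binomial variable with parameters $n-1$ and $t/(n-1)$.

This variable has mean and mode $t$ and variance at most $t$. By Chebyshev's inequality, three quarters of its mass lie on at most $5\sqrt t$ integers. So it equals $t$ with probability at least $3/(20\sqrt t)$. The probability of $t+1$ is $t/(t+1)$ times that of $t$, hence at least $3/(40\sqrt n)$.

The outgoing traffic of different servers is independent. Given the past, $T_{f+1}\ge\min\{T_f,t_n\}+1$ therefore fails with probability at most $e^{-3\sqrt n/40}$. For $f>t_n$, a union bound over the last $t_n$ frames gives $\Pp(T_f\le t_n)\le t_ne^{-3\sqrt n/40}=o(1)$.
\eproof

\section{Conclusion}
\label{sec:con}

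For equal-size packets and Poisson arrivals, one explicit function $\Gamma$ governs the two-tier fabric at every intra-server bandwidth. It gives the completion time up to a logarithmic term, the stability region exactly, and the DFS frame length through the fixed point of its mean. The resulting scheduler needs no knowledge of the rates. It is asymptotically optimal among frame-based schedulers whenever $D=o(t^*)$.

When $t^*=O(D)$, as with a single bottleneck, we obtain only the upper bound $O(D)$. Our constants depend on $m$ and $\beta$, and the frame-length lower bound does not apply to schedulers that serve packets early or carry them over. We leave open whether the logarithm in \eqref{eq:clear} can be replaced by a constant for every $\beta$.

\end{document}
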